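\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\gap}{gap}

\title{Adversarial Training Makes Representations Universal\\ for Transfer Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

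\begin{abstract}
Networks pre-trained on adversarial examples often transfer better than standard networks. For linear models, this has been explained by sharper estimation of a subspace that standard training also finds. We show that, with the cross-entropy loss and many source classes, the two objectives require different representations even when data are unlimited. In a Gaussian mixture whose means fill a ball in a hidden subspace, the standard objective is minimized by linear features. In contrast, every network that nearly minimizes the $\ell_2$-adversarial loss at a small radius has a \emph{universal} last hidden layer: a linear probe approximates every Lipschitz function of the latent variable. This holds for any architecture, at a polynomial rate that does not depend on the ambient dimension. A local version holds at every radius. Random perturbations, label smoothing and mixup need exponentially larger probes on their logits. We also prove that adversarial training on soft pseudo-labels makes the score of the input distribution readable from the logits. This yields targets that a robust representation solves almost perfectly, while standard training is at chance for every weight decay. Our main tool is a first-order formula for the logits of any nearly optimal robust classifier on a smooth multiclass problem.
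\end{abstract}

\section{Introduction}

In fixed-feature transfer learning, a network is trained on a large source task, and a linear classifier for the target task is fitted to its last hidden layer. Salman et al.\ \cite{salman} and Utrera et al.\ \cite{utrera} found that this works better when the source network is trained adversarially, although such training lowers source accuracy. Salman et al.\ left the explanation as an open problem. They also observed that extra width keeps improving the transfer of robust networks after it has stopped helping standard ones.

Deng et al.\ \cite{deng} gave the first rigorous account. They consider linear networks and binary source tasks whose class means share a subspace. When the tasks have unequal strengths or sparse means, they obtain smaller bounds on the error of the estimated subspace under adversarial training. Both methods aim at the same linear representation, and both find it as the source sample grows. A basic question therefore remains. Does the adversarial objective force a nonlinear network to learn useful features that the standard objective does not ask for? We prove that it does, and we identify the features.

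Our \textbf{first contribution} is a formula for the logits of a robust classifier (Theorem~\ref{thm:logits}). It applies to general smooth multiclass problems and to every network whose adversarial loss is nearly optimal. Since the logits are affine functions of the last hidden layer, the formula constrains the representation whatever the depth, activation or optimizer.

Our \textbf{second contribution} is the main result, universality (Theorem~\ref{thm:universal}). In the many-class version of the subspace model, standard logits are linear in the latent variable. Robust logits approximately span all of its Lipschitz functions. For ReLU networks, polynomial width and polynomially many samples suffice (Corollary~\ref{cor:sample}). A wide family of non-adversarial augmentations is exponentially worse (Proposition~\ref{prop:random}). The effect persists locally at every attack radius (Theorem~\ref{thm:radius}).

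Our \textbf{third contribution} concerns pseudo-labels. Standard training on soft pseudo-labels reproduces the teacher. Adversarial training on the same labels also learns the score of the input distribution (Theorem~\ref{thm:score}). This gives a separation that no weight decay and no downstream model can remove (Corollary~\ref{cor:chance}).

\paragraph{Related Work}
Xu et al.\ \cite{xu} show that robustness by itself does not guarantee transfer, and attribute the observed gains to regularization. Terzi et al.\ \cite{terzi} give an information-based argument. Analyses of feature learning under adversarial training \cite{allenzhu,lili} treat particular architectures and prove robustness on the source task. Kumano \cite{kumano} proves that robustness transfers in context for linear transformers. Mousavi-Hosseini et al.\ \cite{mousavi} show that the hidden subspace of a multi-index model remains an optimal projection under $\ell_2$ attacks. Our results agree with this and describe which nonlinear functions on the subspace must be computed. Guarantees for standard pre-training usually assume that source and target are linear in one common representation, or satisfy a related diversity condition \cite{tripuraneni,du,zhao}. Standard cross-entropy training is known to identify latent variables up to a linear map \cite{roeder,reizinger}.

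Our proofs use the game between the classifier and the attacker. Duality for this game is developed in \cite{bhagoji,frank,trillos2}, and we need only its elementary direction. For binary classification with the $0$--$1$ loss, Garc\'ia Trillos and Murray \cite{murray} found that the decision boundary initially moves by weighted mean curvature as the radius grows; see also \cite{bungert,morris}. The same differential expression appears in Theorem~\ref{thm:logits}, and Bungert et al.\ \cite{bungert} also push class densities along normalized gradients. Bartl et al.\ \cite{bartl} expand robust optimizers in the radius for finite-dimensional parameters. Our expansion is nonparametric and multiclass, and it holds across critical points of the posterior, where it is singular. We know of no earlier proof that adversarial training yields a universal representation.

\section{Preliminaries and model setup}

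\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $W_1$ for the Wasserstein distance of order one. Unless stated otherwise, the positive constants $C,c$ and those hidden in $\lesssim$ depend only on the quantities $k,\Lambda,\Lambda',R,\nu$ introduced below. They never depend on the ambient dimension $p$, the number of classes $K$, or the network.

\paragraph{Data generating processes.}
A source example is a pair $(x,y)\in\R^p\times[K]$ with
\[
x=Bz+\xi,\qquad B\in\R^{p\times k},\quad B^\top B=I_k,\quad B^\top\xi=0 .
\]
The matrix $B$ is unknown. The nuisance $\xi$ has an arbitrary law and is independent of $(z,y)$. Let $P$ be the law of $x$ and $\rho$ the density of the latent variable $z\in\R^k$. Put $q_j(z)=\Prob(y=j\mid z)$ and $s_j=\log q_j$.

\begin{assumption}[Smooth source task]\label{ass:smooth}
The function $\log\rho$ is $C^2$ with $\|\nabla^2\log\rho\|\le\Lambda$. Each $s_j$ is $C^3$, with derivatives of orders one to three bounded by $\Lambda$. For all $t>0$, $\Prob(|\nabla s_y(z)|\le t)\le\Lambda t^3$.
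\end{assumption}

The last condition says that critical points of the posterior behave like a set of codimension at least three. For transfer we specialize to a low-rank model. Fix $3\le r\le k$ and let $z'$ consist of the first $r$ coordinates of $z$. Let $U\subset\R^r$ be the closed ball of radius $R$ about the origin. Let $\nu$ be a probability density on $U$ that is Lipschitz and bounded away from zero.

\begin{assumption}[Many classes with low-rank logits]\label{ass:model}
For a positive probability vector $\pi$, vectors $a_j\in U$ and numbers $|b_j|\le\Lambda$,
\[
q_j(z)\propto\pi_j\exp(\langle a_j,z'\rangle+b_j).
\]
The distance $\Delta=W_1(\sum_j\pi_j\delta_{a_j},\nu)$ is at most a sufficiently small constant. The function $\log\rho$ is $C^2$ with $\|\nabla^2\log\rho\|\le\Lambda$, and $\rho(z)\le\Lambda e^{-|z|^2/\Lambda}$.
\end{assumption}

\begin{remark}
(i). Assumption~\ref{ass:model} implies Assumption~\ref{ass:smooth} with a larger constant (Lemma~\ref{lm:geometry}).
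(ii). The main example, with $k=r$ and $b_j=-|a_j|^2/2$, is the Gaussian mixture
\begin{equation}\label{eq:mixture}
x=Ba_y+\cN(0,I_p),\qquad\Prob(y=j)=\pi_j .
\end{equation}
This is the many-class Gaussian analogue of the model in \cite{deng}. Multinomial logistic regression with Gaussian covariates is another example.
(iii). If the $a_j$ are independent draws from $\nu$ and $\pi_j=1/K$, then $\E\Delta\lesssim K^{-1/r}$ \cite{fournier}.
\end{remark}

\paragraph{Loss functions.}
A \emph{network} is any continuous representation $\phi:\R^p\to\R^d$ followed by affine logits $f_j(x)=\langle W_j,\phi(x)\rangle+W_{j0}$. With $\ell(v,y)=\log\sum_je^{v_j}-v_y$, its adversarial loss is
\[
L_\eps(f)=\E\max_{|\delta|\le\eps}\ell(f(x+\delta),y).
\]
Standard training is the case $\eps=0$. A network is \emph{$\gamma$-optimal} if $L_\eps(f)$ is within $\gamma$ of the infimum over all continuous logits. Estimation error, optimization error, limited capacity and weight decay all enter through $\gamma$.

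\paragraph{Problem Setup}
The target task has a label $y^\star\in\{-1,1\}$. Its inputs may be distributed differently from the source inputs.

\begin{assumption}[Target task]\label{ass:target}
Let $\Omega=\{|z|\le\Lambda'\}$. The law $Q$ of the target input satisfies $dQ/dP\le\Lambda'\one_\Omega(z)$, and $\E[y^\star\mid x]=g(z)$.
\end{assumption}

No relation between $g$ and the source labels is assumed. A \emph{linear probe} is a function $F(x)=\langle\theta,\phi(x)\rangle+\beta$, and its \emph{error} is $\E_Q|F(x)-g(z)|$. This bounds the excess classification risk, since
\begin{equation}\label{eq:excess}
\Prob(\sgn F\ne y^\star)-\Prob(\sgn g\ne y^\star)=\E_Q\big[|g|\one\{\sgn F\ne\sgn g\}\big]\le\E_Q|F-g| .
\end{equation}
A \emph{logit probe} is a linear probe of the form $F=\sum_j\alpha_jf_j+\beta$ with $\sum_j\alpha_j=0$. These are the probes that the training objective determines. If the vectors $W_j-W_1$ span $\R^d$, every linear probe is a logit probe. This is the generic case when $d<K$, as for the ResNet-18 on ImageNet used in \cite{deng}.

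For lower bounds we use the \emph{oscillating targets}. Here $z$ is uniform on $[0,1]^k$, the nuisance is as in the source, and $g_\omega(z)=\sin(2\pi\omega z_1)$ for an integer $\omega\ge2$. They satisfy Assumption~\ref{ass:target} with $\Lambda'$ independent of $\omega$. Their Bayes risk is $1/2-1/\pi$.

\section{Adversarial Training Learns Universal Representations}

We first describe what the standard objective selects. We then compute the robust logits and derive their consequences for transfer.

\subsection{What standard training learns}

To model weight decay without fixing an architecture, we use the unconstrained features objective \cite{mixon,zhu}
\begin{equation}\label{eq:decay}
L_0(f)+\frac\lambda2\Big(\E|\phi(x)|^2+\sum_j\pi_j|W_j|^2\Big),
\end{equation}
minimized over the head and all square-integrable $\phi:\R^p\to\R^d$.

\begin{proposition}\label{prop:standard}
Suppose Assumption~\ref{ass:model} holds.

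(a). Every logit probe of a minimizer of $L_0$ is almost surely affine in $z'$.

(b). For every $\lambda>0$ and $d\ge r$, the representation of any minimizer of \eqref{eq:decay} is almost surely a function of $z'$. It is within $C\lambda^{1/6}$ in $L^2(P)$ of an affine function of $z'$.

(c). On the oscillating target $g_\omega$, any affine function of $z$ has error at least $1/(2\pi)$, and its sign has classification risk at least $1/2-1/(\pi\omega)$.
\end{proposition}

Thus $r$ linear features minimize the standard loss, and vanishing weight decay removes all others. More data, classes or width do not change this.

\subsection{The logits of an adversarially trained network}

For each class define, wherever $\nabla s_j\neq0$,
\begin{equation}\label{eq:psi}
n_j=\frac{\nabla s_j}{|\nabla s_j|},\qquad
\psi_j=\frac{\dv(\rho q_jn_j)}{\rho q_j}=|\nabla s_j|+\langle\nabla\log\rho,n_j\rangle+\dv n_j .
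\end{equation}

\begin{theorem}\label{thm:logits}
Under Assumption~\ref{ass:smooth}, let $0<\eps\le c$ and $\gamma\le1$. For every $\gamma$-optimal network there is a function $f_0(x)$, common to all classes, such that
\[
\E\Big[\one\{|\nabla\log\rho(z)|\le1/\eps\}\,\big|f_y(x)-f_0(x)-s_y(z)-\eps\psi_y(z)\big|\Big]\lesssim\eps^{7/6}+\sqrt\gamma .
\]
\end{theorem}

Under Assumption~\ref{ass:model} the correction has a simple form. Let $m(z)=\sum_jq_j(z)a_j$ be the posterior mean of the class vector and $\Sigma(z)$ its posterior covariance. Then $\nabla_{z'}s_j=a_j-m$ and $\nabla_{z'}m=\Sigma$. For a function $u$ on $\R^r$, put
\begin{equation}\label{eq:A}
(\cA u)(z)=u(m)-\langle\nabla_{z'}\log\rho(z),\nabla u(m)\rangle-\tr\big(\Sigma(z)\nabla^2u(m)\big),\qquad m=m(z).
\end{equation}
The gradient of $m\mapsto|a_j-m|$ is $-n_j$, so the chain rule turns \eqref{eq:psi} into
\begin{equation}\label{eq:factor}
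\psi_j=\cA\,|a_j-\cdot\,| .
\end{equation}
Adversarial training therefore adds to each logit the \emph{distance} from the posterior mean to the class vector, transformed by an operator that is the same for all classes.

\subsection{How $\ell_2$-adversarial training makes the representation universal}

Distances to many points span a rich space, and $\cA$ is elliptic when $k=r$. These two facts give our main result. We collect the three sources of error in
\[
\cE=\Delta+\eps^{1/6}+\sqrt\gamma/\eps .
\]

\begin{theorem}\label{thm:universal}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:target} hold with $k=r$, and let $\eps>0$ and $\cE\le c$. Let $g:\R^r\to[-1,1]$ be $G$-Lipschitz, with $G\ge1$. Then every $\gamma$-optimal network has a logit probe $F$ with
\[
\E_Q|F(x)-g(z)|\lesssim G\,\cE^{1/(3r+1)},\qquad\|\alpha\|_1\lesssim\frac{G}{\eps\,\cE}.
\]
The same coefficients $(\alpha,\beta)$ work for all $\gamma$-optimal networks.
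\end{theorem}

By \eqref{eq:excess}, one pre-trained representation is nearly Bayes optimal for all these targets. Lipschitz functions are dense in $L^1$, so the excess risk also tends to zero with $\cE$ for any fixed measurable $g$. The gain does not come from a better fit to the source, since standard training already minimizes the clean loss.

The hypothesis on $\gamma$ is met by empirical risk minimization. Let $\cF_d$ be the class of ReLU networks with one hidden layer of width $d$ and all parameters in $[-d,d]$.

\begin{corollary}\label{cor:sample}
In the mixture \eqref{eq:mixture} with $\pi_j=1/K$, let $0<\tau\le c$, $\Delta\le\tau^{3r+1}$ and $\eps=\tau^{6(3r+1)}$. Take $d=\lceil(K/\tau)^C\rceil$ and $n\ge(pd)^C$ source examples. With probability at least $0.99$, every minimizer of the empirical adversarial loss over $\cF_d$ has the following property. For every target as in Theorem~\ref{thm:universal}, the halfspace on the logits with least error on $n^\star$ target examples has expected excess risk
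\[
\lesssim G\tau+\sqrt{K/n^\star}.
\]
\end{corollary}

The condition on $\Delta$ can be met with $K$ polynomial in $1/\tau$. The number of target labels needed is then independent of $p$.

\medskip
\noindent\textbf{Adversarial perturbations versus random augmentation.}
Other changes to the training data also make the logits nonlinear. The next result shows that many of them are far less useful. Say that a training distribution is \emph{Gaussian-smoothed} if, given $y$ and $\xi$, the law of $z$ is a mixture of Gaussians $\cN(\mu,\sigma^2I)$ with $|\mu|\le\Lambda$ and $1/\Lambda\le\sigma\le\Lambda$. Here $\xi$ need not be independent of $(z,y)$. Starting from \eqref{eq:mixture}, this covers added Gaussian noise, bounded random perturbations independent of the data, label smoothing, mixup, and their combinations. The optimal logits are $f_j(x)=\log\Prob(y=j\mid\xi)+\log\rho(z\mid y=j,\xi)$.

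\begin{proposition}\label{prop:random}
For a Gaussian-smoothed training distribution, any logit probe of the optimal logits with error at most $1/10$ on $g_\omega$ has $\|\alpha\|_1\ge ce^{c\omega}$.
\end{proposition}

By Theorem~\ref{thm:universal}, adversarial training reaches this error with $\|\alpha\|_1$, $K$, $1/\eps$ and $1/\gamma$ all polynomial in $\omega$. Random augmentation leaves the logits analytic, so they carry exponentially little at high frequencies. The correction $\psi_j$ is singular where $m(z)=a_j$, because the worst-case direction is discontinuous there.

\subsection{Universality at every radius}

Theorem~\ref{thm:universal} needs a small radius. For an arbitrary radius we prove a local statement, suited to a broad source task and a narrow target task.

\begin{theorem}\label{thm:radius}
Fix $r\ge3$, numbers $\eps,\tau,G>0$, and a closed ball $D\subset\R^r$. There is $c_0=c_0(r,\eps,\tau,G,D)>0$ with the following property. Consider the mixture \eqref{eq:mixture} with equally likely classes whose means form the grid $\cG=(h\mathbb Z)^r\cap[-L,L]^r$. If $h,1/L,\gamma\le c_0$, then for every $\gamma$-optimal network the following holds at all but a fraction $\tau$ of the points $o\in\cG$. For every $G$-Lipschitz $g:D\to[-1,1]$, some logit probe with $\|\alpha\|_1\le1/c_0$ satisfies
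\[
\E|F(Bz+\xi)-g(z-o)|\le\tau,\qquad z\text{ uniform on }o+D .
\]
\end{theorem}

Standard logits are affine in this model too. Some restriction on the radius relative to the spread of the means is necessary. If $\eps\ge\max_j|a_j|$, the attacker can subtract the class mean, and a constant representation is optimal.

\section{Adversarial Training on Pseudo-Labels}

Deng et al.\ \cite{deng} observed that pseudo-labeling and adversarial training have complementary benefits. Assumption~\ref{ass:model} can be read as a model of soft pseudo-labeling. The unlabeled inputs have latent density $\rho$, and their labels are sampled from a linear softmax teacher. The teacher need not be accurate, and its weights may even be random draws from $\nu$.

The optimal standard logits are those of the teacher, whatever $\rho$ is. The optimal robust logits depend on $\rho$, and this dependence can be read out linearly. We now allow $k>r$, so that there are latent coordinates which the teacher ignores.

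\begin{theorem}\label{thm:score}
Under Assumption~\ref{ass:model}, let $\eps>0$, $\cE\le c$ and $i\in[r]$. There are coefficients $(\alpha,\beta)$ with $\|\alpha\|_1\lesssim1/\eps$ such that the corresponding logit probe of every $\gamma$-optimal network satisfies
\[
\E\Big[\one_\Omega\,\big|F(x)-m_i(z)+\partial_i\log\rho(z)\big|\Big]\lesssim\cE .
\]
The coefficients are the same for all densities $\rho$ allowed by Assumption~\ref{ass:model}.
\end{theorem}

The function $m$ is known from the teacher. Hence a fixed readout of the student estimates the score $\nabla_{z'}\log\rho$. This gives a precise form to the observation that robust classifiers have generative abilities \cite{santurkar}. Training with noise is also linked to the score \cite{vincent}, and we do not claim that this second effect is unique to adversarial training.

\begin{corollary}\label{cor:chance}
For every $\tau>0$ there are a Gaussian input distribution and a noiseless halfspace target on it such that the following hold for every teacher satisfying Assumption~\ref{ass:model}.

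(a). For every $\lambda>0$, every $d\ge r$ and every minimizer of \eqref{eq:decay}, every classifier that is a function of $\phi(x)$ has target risk exactly $1/2$.

(b). If $\cE$ is small enough, every $\gamma$-optimal network has a linear probe with target risk at most $\tau$.
\end{corollary}

\section{Discussion}

In the models studied here, adversarial training helps transfer because the robust solution of the source task is a richer function than the standard solution. It contains distances to the classes and the score of the inputs, and any network that computes it exposes both to a linear probe. This fits the observation on width in \cite{salman}, since the standard optimum needs only $r$ features and a universal representation needs many. It also shows why the effect is absent from symmetric binary Gaussian tasks, where the optimal robust logit is linear \cite{bhagoji}.

\textbf{Limitations.}
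The results concern near-minimizers, and we do not prove that gradient methods find them. The latent dimension is fixed, the exponents grow with it, and we have not optimized them. Global universality is proved only at small radii. At a fixed radius the result is local and has no explicit rate. The lower bounds describe what the standard objective selects, so a particular architecture may still retain other features. We report no experiments, and we do not know how much of the gain on image data comes from this mechanism. Nonlinear latent embeddings and $\ell_\infty$ attacks remain open.

\newpage
\appendix
\noindent\textbf{\Large Appendix}

\paragraph{Outline}
Section~\ref{app:logits} proves the formula for the logits. Section~\ref{app:universal} deduces universality and the score readout from it. Section~\ref{app:sample} treats finite samples, Section~\ref{app:radius} treats arbitrary radii, and Section~\ref{app:lower} contains the lower bounds.

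\section{Proof of Theorem~\ref{thm:logits}}\label{app:logits}

We construct an attack that is almost a best response to its own Bayes classifier. The first lemma shows that such an attack determines all near-minimizers.

\begin{lemma}\label{lm:duality}
Let $\tilde z$ be a function of $(z,y)$ with $|\tilde z-z|\le\eps$, and put $\tilde x=B\tilde z+\xi$. Let $\tilde f:\R^k\to\R^K$ be continuous logits whose softmax is the conditional law of $y$ given $\tilde z$. View $\tilde f$ as a function of $x$ through $B^\top x$, and set
\[
\gap=L_\eps(\tilde f)-\E\,\ell(\tilde f(\tilde z),y).
\]
Then $\tilde f$ is $\gap$-optimal. If $f$ is $\gamma$-optimal and $\zeta_j(x)=\ell(\tilde f(B^\top x),j)-\ell(f(x),j)$, then
\[
\E|\zeta_y(\tilde x)|\le\kappa+\sqrt{2\kappa},\qquad\kappa=\gamma+\gap .
\]
\end{lemma}

\begin{proof}
Write $\zeta=\zeta_y(\tilde x)$. As $\xi$ is independent of $(\tilde z,y)$, the quantity $-\E\zeta$ is the mean Kullback--Leibler divergence from the law of $y$ given $\tilde x$ to the softmax of $f(\tilde x)$. Hence every $f$ satisfies
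\[
L_\eps(f)\ge\E\,\ell(f(\tilde x),y)=L_\eps(\tilde f)-\gap-\E\zeta\ge L_\eps(\tilde f)-\gap .
\]
This gives the first claim. If $f$ is $\gamma$-optimal, it also gives $-\E\zeta\le\kappa$. Next, $\E\zeta_+\le\E(e^\zeta-1)_+$. The right side is the mean total variation distance between the same two laws, which is at most $\sqrt{\kappa/2}$ by Pinsker's and Jensen's inequalities. Finally, $|\zeta|=-\zeta+2\zeta_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logits}]
Set $h=\eps^{1/3}$ and
\[
v_j=\nabla s_j,\quad M_j=\max(|v_j|,h),\quad S=\sum_jq_jM_j^{-2},\quad\Gamma=1+|\nabla\log\rho|,\quad V_j=-\log(\rho q_j).
\]
Then $M_j\lesssim1$, $|\nabla V_j|\lesssim\Gamma$ and $\|\nabla^2V_j\|\lesssim1$. The functions $s_j,M_j,\Gamma$ are Lipschitz, with $M_j\ge\eps$ and $\Gamma\ge1$. So each of $q_j,M_j,S,\Gamma$ changes by at most a constant factor over a distance $2\eps$. We use this freely below.

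\emph{Step 1: moments.} Integrating the inequality $\rho(z+w)\ge\rho(z)\exp(\langle w,\nabla\log\rho(z)\rangle-\Lambda|w|^2/2)$ over $z$ shows that $\nabla\log\rho(z)$ is sub-Gaussian. Together with the bound $\Prob(|v_y|\le t)\le\Lambda t^3$, this gives
\begin{equation}\label{eq:moments}
\E\Gamma^5\lesssim1,\qquad\E|v_y|^{-2}\lesssim1,\qquad\E S^{5/2}\le\E M_y^{-5}\le5\Lambda\int_h^\infty t^{-3}dt\lesssim h^{-2}.
\end{equation}
The bound on $S$ is Jensen's inequality given $z$.

\emph{Step 2: the attack.} Fix a smooth map $N:\R^k\to\R^k$ with $|N|\le1$ and $N(v)=v/|v|$ for $|v|\ge1$. Put $n_j^h=N(v_j/h)$. Then
\[
\|\nabla n_j^h\|\lesssim M_j^{-1},\qquad\|\nabla^2n_j^h\|\lesssim M_j^{-2}.
\]
Since $\eps/h$ is small, $T_j(z)=z-\eps n_j^h(z)$ is a $C^2$ diffeomorphism. Take $\tilde z=T_y(z)$. The joint density of $(\tilde z,y)$ is $\rho q_j\exp(e_j)$, where
\begin{equation}\label{eq:e}
e_j(T_jz)=V_j(T_jz)-V_j(z)-\log\det\big(I-\eps\nabla n_j^h(z)\big).
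\end{equation}
The inverse Jacobian of $T_j$ is $I+O(\eps/M_j)$. Estimating \eqref{eq:e} and its gradient gives
\begin{equation}\label{eq:ebound}
|e_j|\lesssim\eps(\Gamma+M_j^{-1}),\qquad|\nabla e_j|\lesssim\eps(\Gamma M_j^{-1}+M_j^{-2})\lesssim\eps(\Gamma^2+M_j^{-2}).
\end{equation}
Let $\psi_j^h=\dv n_j^h-\langle\nabla V_j,n_j^h\rangle$. Taylor expansion of \eqref{eq:e} gives $|e_j-\eps\psi_j^h|\lesssim\eps^2(\Gamma^2+M_j^{-2})$. Also $|\psi_j^h-\psi_j|\lesssim(\Gamma+|v_j|^{-1})\one\{|v_j|\le h\}$. By \eqref{eq:moments} and Cauchy--Schwarz,
\begin{equation}\label{eq:epsi}
\E|e_y(z)-\eps\psi_y(z)|\lesssim\eps^2+\eps h^{3/2}\lesssim\eps^{3/2}.
\end{equation}

\emph{Step 3: the Bayes classifier of the attack.} Its log-probabilities are
\[
\tilde f_j=\log\tilde q_j=s_j+e_j-e_0,\qquad e_0=\log\sum_jq_j\exp(e_j).
\]
Since $\sum_jq_jv_j=0$, we have $\nabla e_0=\sum_j(\tilde q_j-q_j)v_j+\sum_j\tilde q_j\nabla e_j$.

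Where $\eps\Gamma\le2$, all $e_j$ are bounded by a constant. There $\tilde q_j\lesssim q_j$ and $\sum_j|\tilde q_j-q_j|\lesssim\sum_jq_j|e_j|$, so \eqref{eq:ebound} gives $|\nabla e_0|\lesssim\eps(\Gamma^2+S)$. Where $\eps\Gamma>2$, we have $|\nabla e_0|\lesssim1+\eps(\Gamma^2+h^{-2})\lesssim\eps\Gamma^2$. Consequently, for every $z$ and $|\delta|\le\eps$,
\begin{equation}\label{eq:theta}
|\nabla\tilde f_j(z+\delta)-v_j(z)|\le\theta_j(z):=C\eps\big(\Gamma^2+M_j^{-2}+S\big)(z).
\end{equation}

\emph{Step 4: the gap.} Fix $z,j$ and $|\delta|\le\eps$, and put $w=\delta+\eps n_j^h(z)$. Integrating \eqref{eq:theta} along the segment from $T_jz$ to $z+\delta$ gives
\[
\tilde f_j(T_jz)-\tilde f_j(z+\delta)\le-\langle v_j,w\rangle+\theta_j|w| .
\]
If $|v_j|\ge h$, then $n_j^h=n_j$, and $|\delta|\le\eps$ implies $|w|^2\le2\eps\langle n_j,w\rangle$. The right side is then at most
\[
-\frac{|v_j||w|^2}{2\eps}+\theta_j|w|\le\frac{\eps\theta_j^2}{2|v_j|}.
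\]
If $|v_j|<h$, it is at most $2\eps(h+\theta_j)\le3\eps h+\eps\theta_j^2/h$. Taking expectations, and using Young's inequality and \eqref{eq:moments},
\begin{align*}
\gap&\le3\eps h\,\Prob(|v_y|<h)+\eps\,\E[\theta_y^2/M_y]\\
&\lesssim\eps h^4+\eps^3\,\E\big[\Gamma^5+S^{5/2}+M_y^{-5}\big]\lesssim\eps h^4+\eps^3h^{-2}\lesssim\eps^{7/3}.
\end{align*}

\emph{Step 5: conclusion.} In Lemma~\ref{lm:duality} we have $\zeta_j=f_j-f_0-s_j-e_j$, with $f_0=\log\sum_{j\in[K]}\exp(f_j)-e_0$. The law of $(\tilde x,y)$ has density $\exp(e_y)$ with respect to that of $(x,y)$. By \eqref{eq:ebound}, this density is bounded below where $|\nabla\log\rho|\le1/\eps$. Hence
\[
\E\big[\one\{|\nabla\log\rho|\le1/\eps\}|\zeta_y(x)|\big]\lesssim\E|\zeta_y(\tilde x)|\lesssim\eps^{7/6}+\sqrt\gamma .
\]
Adding \eqref{eq:epsi} proves the theorem.
\end{proof}

\section{Proofs of Theorems~\ref{thm:universal} and~\ref{thm:score}}\label{app:universal}

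Assumption~\ref{ass:model} is in force. Let $A(z')=\log\sum_j\pi_j\exp(\langle a_j,z'\rangle+b_j)$, so that $m=\nabla A$ and $\Sigma=\nabla^2A$.

\begin{lemma}\label{lm:geometry}
The following statements hold.

(i). $ce^{-2R|z'|}\le q_j(z)/\pi_j\le Ce^{2R|z'|}$, the covariance of the $a_j$ under $\pi$ is at least $cI$, and $\Sigma(z)\succeq ce^{-2R|z'|}I$.

(ii). Assumption~\ref{ass:smooth} holds with a constant $C$, and $m(z)$ has a bounded density. Moreover $|\nabla\log\rho(z)|\lesssim1+|z|$, and $\rho$ is bounded below on bounded sets.

(iii). There are centered open balls $D_1,D_2,D_3$ of constant radii $R_1<R_2<R_3<R$ such that $m(\Omega)\subset D_1$ and the inverse of $z'\mapsto m$ is defined, bounded and Lipschitz on $\overline D_2$.
\end{lemma}

\begin{proof}
(i). The first claim follows from $|\langle a_j,z'\rangle+b_j|\le R|z'|+\Lambda$. The covariance under $\pi$ is within $C\Delta$ of that under $\nu$. These two facts give the third.

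(ii). We have $\nabla_{z'}s_j=a_j-m$. Up to sign, the higher derivatives are cumulants of a law on $U$, so they are bounded. The map $m$ is injective because $A$ is strictly convex. By (i) and a change of variables, the joint density of $(m(z),y)$ at class $j$ is at most
\[
C\pi_j\sup_{z'}\exp\big(-|z'|^2/\Lambda+2R(r+1)|z'|\big)\lesssim\pi_j .
\]
Thus $m(z)$ has a bounded density, and $\Prob(|a_y-m(z)|\le t)\lesssim\min(1,t^r)\le t^3$.

Both $\E|\nabla\log\rho|$ (Step 1 above) and $\E|z|$ are bounded, and $\nabla\log\rho$ is Lipschitz. So $|\nabla\log\rho(z)|\lesssim1+|z|$. A ball of constant radius has probability at least $1/2$, and the lower bound on $\rho$ follows.

(iii). On $\Omega$, (i) gives $R-|m|\ge\sum_jq_j(R-|a_j|)\ge c\sum_j\pi_j(R-|a_j|)\ge c'$. This determines $R_1$. Fix $R_1<R_2<R_3<R$.

For a unit vector $e$, test $W_1$ against $a\mapsto(\langle a,e\rangle-R_3)_+$. For small $\Delta$, this shows that the classes with $\langle a_j,e\rangle\ge R_3$ have $\pi$-mass at least $c$. Hence, for $|m_0|\le R_2$,
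\[
A(z')-\langle m_0,z'\rangle\ge(R_3-R_2)|z'|-C .
\]
Since $A(0)\le\Lambda$, the left side has a minimizer with $|z'|\le C$, and there $m=m_0$. The derivative of the inverse is $\Sigma^{-1}$, which is bounded at such points.
\end{proof}

Next we represent smooth functions as mixtures of distances. Write $\Phi w=|\cdot|*w$. The moments of $w$ of orders zero and one must vanish, so that the probe cancels the much larger linear part of the logits.

\begin{lemma}\label{lm:potential}
Let $\|u\|_{C^{2,1/2}(\overline D_2)}\le1$ and $0<\tau\le c$. There are a smooth function $w$ supported in $U$ and a number $\beta_0$ such that
\[
\int w=0,\quad\int a\,w(a)\,da=0,\quad\|w\|_{C^1}\lesssim\tau^{-3r},\quad\|\Phi w+\beta_0-u\|_{C^2(D_1)}\lesssim\tau .
\]
If $u$ is affine, the last norm is zero.
\end{lemma}

\begin{proof}
Put $\sigma=(r+1)/2\ge2$. Let $\mathcal D$ be the space of $w\in C_c^\infty(D_2)$ with $\int w=0$. On $\mathcal D$ we have the energy identity \cite{szekely}
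\[
\|w\|_E^2:=-\int w\,\Phi w=c_r\int|\hat w(\omega)|^2|\omega|^{-r-1}d\omega\gtrsim\|w\|_{H^{-\sigma}}^2 .
\]
So each element of the Hilbert completion of $\mathcal D$ defines a distribution in $H^{-\sigma}$, supported in $\overline D_2$ and of total mass zero.

For $v\in C_c^\infty(\R^r)$, the functional $w\mapsto-\int vw$ on $\mathcal D$ has norm at most $C\|v\|_{H^\sigma}$. Let $w_v$ be its Riesz representative. Then $\Phi w_v-v$ annihilates $\mathcal D$, so
\begin{equation}\label{eq:riesz}
\Phi w_v-v\text{ is constant on }D_2,\qquad\|w_v\|_{H^{-\sigma}}\lesssim\|v\|_{H^\sigma}.
\end{equation}

We now remove the first moments. Let $w_1,\dots,w_r$ be the representatives for functions equal to the $r$ coordinates on $D_2$. The matrix of their first moments is minus their Gram matrix. It is invertible, because no nonzero linear function annihilates $\mathcal D$.

Let $\lambda_0=R_3/R_2>1$ and $w_i^\circ(a)=\lambda_0^{-r}w_i(a/\lambda_0)-w_i(a)$. The potential of the dilated term is $\lambda_0(\Phi w_i)(\cdot/\lambda_0)$, so $\Phi w_i^\circ$ is constant on $D_2$. The distribution $w_i^\circ$ has mass zero, is supported in $\overline D_3$, and has first moments $\lambda_0-1$ times those of $w_i$. We may therefore subtract a combination of the $w_i^\circ$ from $w_v$ to make its first moments vanish. The coefficients are $O(\|v\|_{H^\sigma})$, so \eqref{eq:riesz} still holds. We keep the name $w_v$ for the result.

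Let $\vartheta_t$ be a radial mollifier of radius $t=\tau^2$. Fix $\chi\in C_c^\infty(D_2)$ equal to one near $\overline D_1$. Take $v=(\chi u)*\vartheta_t$ and $w=w_v*\vartheta_t$. For small $t$, the function $w$ is supported in $U$ and has the required moments. Since $\|\chi u\|_{H^2}\lesssim1$,
\[
\|w\|_{C^1}\lesssim\|v\|_{H^\sigma}\|\vartheta_t\|_{H^{\sigma+1}}\lesssim t^{2-\sigma}\,t^{-\sigma-1-r/2}=\tau^{-3r}.
\]
On $D_1$, the potential $\Phi w$ equals $u*\vartheta_t*\vartheta_t$ plus a constant. This convolution is within $Ct^{1/2}=C\tau$ of $u$ in $C^2(D_1)$, and it equals $u$ when $u$ is affine.
\end{proof}

\begin{lemma}\label{lm:decode}
Let $u,\tau$ be as in Lemma~\ref{lm:potential} and $\cE\le c$. There are coefficients $(\alpha,\beta)$, not depending on $\rho$ or the network, with $\sum_j\alpha_j=0$ and $\|\alpha\|_1\lesssim\tau^{-3r}/\eps$, such that every $\gamma$-optimal network satisfies
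\[
\E\big[\one_\Omega|F-\cA u|\big]\lesssim\tau+\tau^{-3r}\cE .
\]
If $u$ is affine, the term $\tau$ can be omitted.
\end{lemma}

\begin{proof}
Write $\|\cdot\|_\Omega=\E[\one_\Omega|\cdot|]$. For $a\in U$ put $\psi_a=\cA|a-\cdot|$, so that $\psi_j=\psi_{a_j}$ by \eqref{eq:factor}. On $\Omega$,
\[
|\psi_a|\lesssim|a-m|^{-1},\qquad|\nabla_a\psi_a|\lesssim|a-m|^{-2}.
\]
Both have bounded expectations, because $m(z)$ has a bounded density and $r\ge3$. A fixed segment in $U$ almost surely avoids $m(z)$. Integrating along segments shows that $a\mapsto\psi_a$ is bounded and Lipschitz in $\|\cdot\|_\Omega$.

Take $w,\beta_0$ from Lemma~\ref{lm:potential}. The first two weak derivatives of $|\cdot|$ are locally integrable, so $\int w(a)\psi_a\,da=\cA\Phi w$. Since $\cA1=1$ and the coefficients of $\cA$ are bounded on $\Omega$,
\begin{equation}\label{eq:d1}
\Big\|\int w(a)\psi_a\,da+\beta_0-\cA u\Big\|_\Omega\lesssim\tau .
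\end{equation}
The left side is zero for affine $u$.

The function $\bar w=w/\nu$ has sup norm and Lipschitz constant $O(\tau^{-3r})$ on $U$. The moment conditions on $w$ give $|\sum_j\pi_j\bar w(a_j)(1,a_j)|\lesssim\tau^{-3r}\Delta$. By Lemma~\ref{lm:geometry}(i), the $L^2(\pi)$ projection of $\bar w$ onto affine functions is therefore $O(\tau^{-3r}\Delta)$ on $U$. Let $\tilde w_j$ be the residual of this projection at $a_j$. An optimal coupling of $\sum_j\pi_j\delta_{a_j}$ and $\nu$ gives
\begin{equation}\label{eq:d2}
\Big\|\sum_j\pi_j\tilde w_j\psi_j-\int w(a)\psi_a\,da\Big\|_\Omega\lesssim\tau^{-3r}\Delta .
\end{equation}

Set $\alpha_j=\pi_j\tilde w_j/\eps$. Then $\sum_j\alpha_j=0$ and $\sum_j\alpha_ja_j=0$ exactly. Hence $\sum_j\alpha_j(f_0+s_j)$ equals the constant $\beta_1=\sum_j\alpha_j(b_j+\log\pi_j)$. On $\Omega$ we have $|\alpha_j|\lesssim\tau^{-3r}q_j/\eps$ and $|\nabla\log\rho|\le1/\eps$. Theorem~\ref{thm:logits} thus gives
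\begin{equation}\label{eq:d3}
\Big\|\sum_j\alpha_jf_j-\beta_1-\sum_j\pi_j\tilde w_j\psi_j\Big\|_\Omega\lesssim\frac{\tau^{-3r}}\eps\big(\eps^{7/6}+\sqrt\gamma\big).
\end{equation}
Take $\beta=\beta_0-\beta_1$ and add \eqref{eq:d1}, \eqref{eq:d2} and \eqref{eq:d3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Since $k=r$, Lemma~\ref{lm:geometry}(iii) lets us use $m\in\overline D_2$ as a coordinate in place of $z$. The equation $\cA u=g$ becomes
\[
\tr(\Sigma\nabla^2u)+\langle\nabla_z\log\rho,\nabla u\rangle-u=-g\quad\text{in }D_2 .
\]
It is uniformly elliptic, its coefficients are bounded and Lipschitz, and its zeroth-order coefficient is $-1$. Its right side has Lipschitz norm $O(G)$.

For such an equation on a ball, the Dirichlet problem with zero boundary values has a solution in $C^{2,1/2}(\overline D_2)$, and $\|u\|_{C^{2,1/2}}\lesssim\|u\|_\infty+\|g\|_{C^{0,1/2}}$ \cite[Theorems 6.14 and 6.6]{gt}. The maximum principle gives $\|u\|_\infty\le1$. Hence $\|u\|_{C^{2,1/2}}\le CG$ and $\cA u=g$ on $\Omega$.

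Apply Lemma~\ref{lm:decode} to $u/(CG)$ with $\tau=\cE^{1/(3r+1)}$, and multiply the probe by $CG$. The bound $dQ/dP\le\Lambda'\one_\Omega$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
For $u(m)=m_i$, definition \eqref{eq:A} gives $\cA u=m_i-\partial_i\log\rho$. Apply the affine case of Lemma~\ref{lm:decode} to a constant multiple of $u$, with $\tau$ a fixed constant.
\end{proof}

\section{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

By Section~\ref{app:logits}, the logits $\bar f_j=s_j+e_j+\log K$ are $C\eps^{7/3}$-optimal. By \eqref{eq:ebound} and Lemma~\ref{lm:geometry}, they satisfy $|\bar f_j|\lesssim1+|z|$ everywhere, and they are $(C/\eps)$-Lipschitz on $\{|z|\le1/\eps\}$.

We use the following consequence of the approximation bounds in \cite{bach}. For $t\in(0,1)$, a $1$-Lipschitz function from the unit ball of $\R^r$ to $[-1,1]$ is uniformly within $t$ of a ReLU network with one hidden layer, whose width and weights are at most $(2/t)^{C}$.

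Rescale, apply this to each $\bar f_j$, and compose with $B^\top$. We obtain $f\in\cF_d$ with $\max_j|f_j-\bar f_j|\le\eps^3$ on $\{|z|\le1/\eps\}$, and $\max_j|f_j-\bar f_j|\le\eps^{-C}(1+|z|)$ everywhere. The loss is $2$-Lipschitz in the sup norm of the logits, and $z$ has Gaussian tails. So $f$ is $C\eps^{7/3}$-optimal.

The parameter set of $\cF_d$ has dimension and diameter at most $(pd)^{C}$. The adversarial loss of one example is Lipschitz in the parameters with constant $(pd)^{C}(1+|x|)$, because a maximum over $\delta$ preserves Lipschitz bounds. The bracketing bound for Lipschitz parametric classes \cite[Example 19.7 and Corollary 19.35]{vaart} then bounds the expected supremum over $\cF_d$ of the deviation between empirical and population loss by $(pd)^{C}/\sqrt n$.

For $n$ as stated, with a large enough exponent, Markov's inequality makes this deviation at most $\eps^3$ with probability $0.99$. Every empirical minimizer is then $C\eps^{7/3}$-optimal, so $\cE\lesssim\tau^{3r+1}$. By Theorem~\ref{thm:universal} and \eqref{eq:excess}, some halfspace on its logits has excess risk $O(G\tau)$. Halfspaces in $\R^K$ have VC dimension $K+1$, so empirical risk minimization adds $O(\sqrt{K/n^\star})$ in expectation. \qed

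\section{Proof of Theorem~\ref{thm:radius}}\label{app:radius}

In this section constants depend only on $r,\eps,\tau,G,D$. We index classes by their means and write $z=a+\eta$ with $\eta\sim\cN(0,I_r)$.

\emph{Step 1: a least favorable noise.} Let $J(t)=\Prob(|\eta|\le t)$, and let $V(t)$ be the volume of the ball of radius $t$. The vector $\eta+\eps\eta/|\eta|$ has density $\varphi(|\cdot|)$, where $\varphi(t)=0$ for $t\le\eps$ and
\[
\varphi(t)=(2\pi)^{-r/2}e^{-(t-\eps)^2/2}(1-\eps/t)^{r-1}\qquad(t>\eps).
\]
The average of this density over the ball of radius $t$ is $J(t-\eps)/V(t)$. It attains its maximum at some $t_0>\eps$, and differentiation shows that the maximum equals $\varphi(t_0)$. Since $\varphi$ vanishes near zero, it exceeds $\varphi(t_0)$ somewhere in $(\eps,t_0)$. As $\log\varphi$ is concave, $\varphi$ decreases on $[t_0,\infty)$. Therefore
\[
\rho_*(v)=\varphi(\max(|v|,t_0))
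\]
is a positive, continuous, radially nonincreasing probability density. Let $H=\log\rho_*$, and let $J_*$ be the distribution function of the radius under $\rho_*$.

For $t\ge t_0$ we have $J_*(t)=J(t-\eps)$. For $t\le t_0$ we have $J_*(t)=\varphi(t_0)V(t)$ and
\[
\frac{J(t-\eps)}{V(t)}\le\varphi(t_0)\le\frac{J(t_0)}{V(t_0)}\le\frac{J(t)}{V(t)}.
\]
So $J(t-\eps)\le J_*(t)\le J(t)$ for all $t$. Let $\tilde\eta$ have the direction of $\eta$ and length $J_*^{-1}(J(|\eta|))$. It has density $\rho_*$, and $|\eta|\le|\tilde\eta|\le|\eta|+\eps$. The second inequality is an equality when $|\eta|+\eps\ge t_0$, and $H$ is constant on the ball of radius $t_0$. Hence
\begin{equation}\label{eq:best}
H(\tilde\eta)=\min_{|\delta|\le\eps}H(\eta+\delta).
\end{equation}

\emph{Step 2: the gap.} Use the attack $\tilde z=a+\tilde\eta$. Its Bayes logits are $\tilde f_a(z)=H(z-a)$. Put $Z(z)=h^r\sum_{a\in\cG}\rho_*(z-a)$, so that $\tilde z$ has density $Z/(Kh^r)$. By \eqref{eq:best},
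\[
\gap\le\log\sup Z-\frac1{Kh^r}\int Z\log Z .
\]
The density $\rho_*$ is Lipschitz, and $\rho_*(v)+|\nabla\rho_*(v)|\lesssim e^{-|v|}$ almost everywhere. Its Riemann sums over the full grid are therefore $1+O(h)$, uniformly in $z$. In particular, $Z\le1+Ch$.

Let $t(z)$ be the distance to the boundary of $[-L,L]^r$. Inside this cube, $-Z\log Z\le1-Z\lesssim h+e^{-t(z)/2}$. Outside it, $-Z\log Z\le\sqrt Z\lesssim e^{-t(z)/4}$. Since $Kh^r\gtrsim L^r$, we get $\gap\lesssim h+1/L$. Lemma~\ref{lm:duality} now gives $f_a(x)=f_0(x)+H(z-a)+\zeta_a(x)$, where $f_0$ is common to all classes and
\begin{equation}\label{eq:gridzeta}
\frac1K\sum_{a\in\cG}\int\rho_*(z-a)\,\E_\xi|\zeta_a(Bz+\xi)|\,dz\lesssim\sqrt{\gamma+h+1/L}.
\end{equation}

\emph{Step 3: density of translates.} We claim that the constants and the differences $H(\cdot-b)-H(\cdot-b')$, for $b,b'\in\R^r$, span a dense subspace of $C(D)$. Otherwise, by the Hahn--Banach theorem, some nonzero signed measure $\mu$ on $D$ makes $H*\mu$ constant. Then $(\partial_1^{r+2}H)*\mu=0$.

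Outside a ball, $\partial_1^{r+2}H$ is a smooth function of size $O(|v|^{-r-1})$. It is thus the sum of a compactly supported distribution and an integrable function, so its Fourier transform is continuous. The Fourier transform of $\mu$ is real analytic and not identically zero, so it is nonzero on a dense set. It follows that $\partial_1^{r+2}H=0$, and the continuous function $H$ is a polynomial along the first axis. This is impossible, since $H$ is constant near zero and tends to $-\infty$.

\emph{Step 4: the probe.} The admissible targets form a compact subset of $C(D)$. By Step 3, there is one finite set of points $b_l$ such that each target is uniformly within $\tau/3$ of a function
\[
\beta+\sum_l\beta_lH(\cdot-b_l),\qquad\sum_l\beta_l=0,\quad\sum_l|\beta_l|\le C .
\]
Choose a constant $t>0$ so small that moving each $b_l$ by at most $t$ changes these functions by at most $\tau/3$ on $D$.

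Call $o\in\cG$ interior if all the balls of radius $t$ about the points $o+b_l$ lie in the cube. All but a fraction $C/L$ of the grid points are interior. For interior $o$ and small $h$, each of these balls contains at least $ch^{-r}$ grid points. Let $F$ be $\beta$ plus the sum over $l$ of $\beta_l$ times the average of $f_a$ over the grid points in the $l$-th ball. This is a logit probe with $\|\alpha\|_1\le C$. Its error is at most $2\tau/3+\mathcal R(o)$, where
\[
\mathcal R(o)=Ch^r\sum_{a\in\cG:\,|a-o|\le C}\int\rho_*(z-a)\,\E_\xi|\zeta_a(Bz+\xi)|\,dz .
\]
Here we used that $\rho_*$ is bounded below on bounded sets. The quantity $\mathcal R(o)$ does not depend on the target. Each $a$ occurs for at most $Ch^{-r}$ points $o$, so by \eqref{eq:gridzeta} the average of $\mathcal R$ over $\cG$ is $O(\sqrt{\gamma+h+1/L})$. For small $c_0$, Markov's inequality shows that all but a fraction $\tau$ of the points $o$ are interior and have $\mathcal R(o)\le\tau/3$. \qed

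\section{Lower bound proofs}\label{app:lower}

We use one elementary fact twice. A real polynomial $p_0$ of degree at most $\omega/2$ keeps a constant sign on at least $\omega/2$ of the $\omega$ periods of $\sin(2\pi\omega t)$ in $[0,1]$. On one half of each such period, the sine has the opposite sign. That half contributes at least $1/(\pi\omega)$ to the $L^1$ distance. Hence
\begin{equation}\label{eq:poly}
\int_0^1|p_0(t)-\sin(2\pi\omega t)|\,dt\ge\frac1{2\pi}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:standard}]
(a). The softmax of a minimizer equals $q(z)$ almost surely, and each $s_j-s_1$ is affine in $z'$.

(b). For a fixed head, $\phi(x)$ must almost surely minimize the conditional expected loss plus $\lambda|\phi|^2/2$. This function is strictly convex in $\phi$ and depends on $x$ only through $z'$. The first claim follows.

For the second claim, work in $L^2(P\otimes\pi)$ and let $\bar a=\sum_j\pi_ja_j$. Take the singular value decomposition
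\[
H_0(x,j)=\langle a_j-\bar a,z'-\E z'\rangle=\sum_{i=1}^r\sigma_iu_i(z')v_i(j),\qquad N_0=\sum_i\sigma_i\lesssim1 .
\]
The $u_i$ and the $v_i$ are orthonormal centered affine functions of $z'$ and of $a_j$, respectively. Both covariances are bounded below, the first because $z'$ has a bounded density. So $|u_i|\lesssim1+|z|$ and $|v_i|\lesssim1$.

The features $\sqrt{\sigma_i}u_i$ and weights $\sqrt{\sigma_i}v_i$, with suitable biases, minimize $L_0$ and have penalty $\lambda N_0$. A minimizer of \eqref{eq:decay} therefore has excess standard loss at most $\lambda N_0$, and
\[
\E|\phi|^2+\sum_j\pi_j|W_j|^2\le2N_0 .
\]
This settles $\lambda\ge1$, so let $\lambda<1$. Put $H_\lambda(x,j)=\langle W_j,\phi(x)\rangle$, whose $L^2$ norm is at most $N_0$. Put $Y=\sum_iu_iv_i$ and $\Pi\phi=\sum_iu_i\E[u_i\phi]$. By Bessel's inequality,
\[
\langle Y,H_\lambda\rangle\le\tfrac12\Big(\E|\Pi\phi|^2+\sum_j\pi_j|W_j|^2\Big)\le N_0-\tfrac12\E|\phi-\Pi\phi|^2 .
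\]
Since $\langle Y,H_0\rangle=N_0$, we obtain $\E|\phi-\Pi\phi|^2\le2\langle Y,H_0-H_\lambda\rangle$.

Let $\zeta_j=-\ell(f,j)-s_j$. The proof of Lemma~\ref{lm:duality} with $\eps=0$, which needs no continuity of $f$, gives $\E|\zeta_y|\lesssim\sqrt\lambda$. Moreover, $H_\lambda-H_0-\zeta$ is a function of $x$ plus a function of $j$.

For $T\ge C$, define $Y_T$ by replacing each $u_i$ in $Y$ with $(u_i-\E[u_i\mid|z|\le T])\one\{|z|\le T\}$. Then $Y_T$ is orthogonal to functions of $x$ alone and of $j$ alone. Also $|Y_T|\lesssim T$ and $\|Y-Y_T\|_{L^2}\lesssim e^{-cT^2}$. Lemma~\ref{lm:geometry}(i) yields
\[
\E|\phi-\Pi\phi|^2\lesssim e^{-cT^2}+|\langle Y_T,\zeta\rangle|\lesssim e^{-cT^2}+Te^{2RT}\sqrt\lambda .
\]
With $T=C\sqrt{\log(2/\lambda)}$, this is $O(\lambda^{1/3})$. The function $\Pi\phi$ is affine in $z'$, as required.

(c). Fix all coordinates except $z_1$. The first bound is \eqref{eq:poly}. The sign of an affine function of $z_1$ changes at most once, so its correlation with $g_\omega$ is at most $2/(\pi\omega)$. This gives the second bound.
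\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Fix $\xi$ and $z_2,\dots,z_k\in[0,1]$, and let $z_1$ range over the complex numbers within a small constant distance of $[0,1]$. Each Gaussian density in the mixture then has modulus in $[c,C]$ and argument in $[-\pi/4,\pi/4]$. Any mixture of them has real part at least $c/2$ and modulus at most $C$. Thus $\log\rho(z\mid y=j,\xi)$ is holomorphic in $z_1$ and bounded by a constant.

Up to an additive constant, the probe is therefore holomorphic and bounded by $C\|\alpha\|_1$ on this neighborhood. By Bernstein's theorem \cite[Theorem 8.2]{trefethen}, it is uniformly within $C\|\alpha\|_1e^{-c\omega}$ on $[0,1]$ of a real polynomial of degree $\lfloor\omega/2\rfloor$. Apply \eqref{eq:poly} and average over the remaining variables. The error of the probe is at least $1/(2\pi)-C\|\alpha\|_1e^{-c\omega}$, and $1/(2\pi)>1/10$.
\end{proof}

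\begin{proof}[Proof of Corollary~\ref{cor:chance}]
Take $p=k=r+1$ and $x=z$. Let $z_1,\dots,z_r,\eta$ be independent standard Gaussians, and set $z_k=z_1+\sigma\eta$ for a small $\sigma>0$. The density of $z$ satisfies Assumption~\ref{ass:model} with $\Lambda$ depending on $\sigma$. The target is $y^\star=\sgn(z_k-z_1)=\sgn\eta$.

This label is balanced and independent of $z'$. Proposition~\ref{prop:standard}(b) gives part (a).

For part (b), note that $m_1-\partial_1\log\rho=m_1+z_1-\eta/\sigma$ and $|m_1|\le R$. Let $F$ be the probe of Theorem~\ref{thm:score} with $i=1$. The classifier $\sgn(-F)$ is correct whenever $F$ is within $1$ of this function and $|\eta|>\sigma(R+1+|z_1|)$. By Markov's inequality, its risk is at most
\[
\sigma(R+2)+\Prob(|z|>\Lambda')+C\cE .
\]
Choose $\sigma$, then $\Lambda'$, then the bound on $\cE$, so that each term is at most $\tau/3$.
\end{proof}

\end{document}
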